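# Does the spectrum of the giant determine its 2-core?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which features of the giant component of $G(n,\lambda/n)$ are shared by its cospectral mates. If $\lambda>1$ stays bounded away from one and $\lambda\le\frac14\ln n+\frac32\ln\ln n-\omega(1)$, then with high probability the giant has an $\mathbb R$-cospectral mate that is disconnected and has a different 2-core. This bound is sharp for switchings on at most $n/\lambda$ vertices: beyond it, they produce no mate at all.

For switchings of this size we also locate the threshold for a connected mate. It is $\frac16\ln n+\ln\ln n$, and it drops to $\frac19\ln n+\frac{10}9\ln\ln n$ if the switching must fix the all-ones vector. We find the limiting probability in all three critical windows. Finally, for fixed $\lambda>1$, a mate of the giant can contain linearly many induced copies of any given bipartite graph.

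## 1. Introduction

Non-isomorphic graphs with the same adjacency spectrum are called *cospectral mates*. They are *$\mathbb R$-cospectral* if their complements also share a spectrum. How common mates are depends strongly on density. Schwenk [11] proved that almost every tree has one. Haemers' conjecture [3] predicts that almost no graph has one, and Xiang [13] recently proved the version of that conjecture for $\mathbb R$-cospectrality.

Van de Berg and Van Werde [12] began the study of the range in between. By replacing a pendant tree, they showed that the giant component of $G(n,\lambda/n)$ has a cospectral mate up to $\lambda\approx\frac18\ln n$, and an $\mathbb R$-cospectral mate up to $\lambda\approx\frac1{10}\ln n$. They asked whether these constants are sharp. They also conjectured that the 2-core of the giant is determined by its own spectrum, and proved that switchings of fixed size $m$ give no mate of the 2-core when $\lambda=o(n^{1/(2m+2)})$.

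All mates constructed in [12] are connected and have the same 2-core as the giant. We ask whether this is forced. Does the ambiguity caused by pendant trees stay inside those trees? We find that it does not, and that the mates which persist longest under switching are ones that change the 2-core.

Throughout, $p=\lambda/n$, where $\lambda=\lambda_n$ satisfies $\liminf\lambda>1$, and $C_{\rm giant}$ is the largest component of $G(n,p)$. The 2-core $\operatorname{Core}_2(H)$ is obtained from $H$ by repeatedly deleting vertices of degree at most one. We write *whp* for "with probability tending to one".

### 1.1. The 2-core is not determined

**Theorem 1.1.** *Suppose that $\lambda\le\frac14\ln n+\frac32\ln\ln n-h(n)$ with $h(n)\to\infty$. Then whp $C_{\rm giant}$ has an $\mathbb R$-cospectral mate $H$ that is disconnected and satisfies $\operatorname{Core}_2(H)\not\cong\operatorname{Core}_2(C_{\rm giant})$.*

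In particular, neither constant in [12] is sharp. The proof finds a vertex of degree three whose neighbors each carry a leaf. A Godsil–McKay switching [8] isolates this vertex and uses the leaves to close a hexagon.

For fixed $\lambda$, much more than a hexagon can be created.

**Proposition 1.2.** *Fix $\lambda>1$ and a graph $F$.*

1. *If $F$ is bipartite, there is $c>0$ such that whp some cospectral mate of $C_{\rm giant}$ has an induced subgraph consisting of at least $cn$ disjoint copies of $F$.*
2. *If $F$ is not bipartite, the largest number of disjoint copies of $F$ in a graph cospectral with $C_{\rm giant}$ is bounded in probability.*

### 1.2. When does switching stop working?

We use the notion of switching from [12], which builds on [1], but let its size grow with $n$.

**Definition 1.3.** A graph $H$ on the vertex set of $G$ arises by a *switching of size at most $m$* if $A_H=Q^TA_GQ$ for an orthogonal matrix $Q$ that fixes all but at most $m$ standard basis vectors. The switching is *regular* if $Q$ also fixes the all-ones vector $\mathbf 1$.

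A regular switching preserves the all-ones matrix, so it produces an $\mathbb R$-cospectral graph. Our main result is expressed in terms of
$$
\mu_1=\tfrac16\,n\lambda^6e^{-4\lambda},\qquad \mu_2=\tfrac12\,n\lambda^6e^{-6\lambda},\qquad \mu_3=\tfrac12\,n\lambda^{10}e^{-9\lambda}.
$$

**Theorem 1.4.** *Let $m=m_n$ satisfy $10\le m\le n/\lambda$. Consider the graphs $H\not\cong C_{\rm giant}$ that arise from $C_{\rm giant}$ by a switching of size at most $m$.*

1. *Such a graph exists with probability $1-e^{-\mu_1}+o(1)$. The same holds if we require the switching to be regular and $H$ to be disconnected with a different 2-core.*
2. *A connected one exists with probability $1-e^{-\mu_2}+o(1)$.*
3. *A connected one arising by a regular switching exists with probability $1-e^{-\mu_3}+o(1)$.*

Thus there are three transitions, each with a window of bounded width. For fixed $t\in\mathbb R$:

| Type of mate | $\lambda$ | Limit of $\mu_j$ |
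|---|---|---|
| any, regular or not | $\frac14\ln n+\frac32\ln\ln n+t$ | $e^{-4t}/(6\cdot4^6)$ |
| connected | $\frac16\ln n+\ln\ln n+t$ | $e^{-6t}/(2\cdot6^6)$ |
| connected and regular | $\frac19\ln n+\frac{10}9\ln\ln n+t$ | $e^{-9t}/(2\cdot9^{10})$ |

So the constants $\frac18$ and $\frac1{10}$ improve even for connected mates. The next result shows that connectedness is exactly what protects the 2-core.

**Theorem 1.5.** *Suppose that $\lambda\to\infty$. Then whp every graph $H$ arising from $C_{\rm giant}$ by a switching of size at most $n/\lambda$ satisfies*
$$
\operatorname{Core}_2(H)\cong\operatorname{Core}_2(C_{\rm giant})\iff H\text{ is connected}.
$$

The main difficulty in Theorem 1.4 is that a switching can act in many distant places at once, and the individual changes need not preserve the spectrum. The second threshold comes from such an effect: the eigenvalues $\pm\sqrt2$ are removed in one place and restored in another. We therefore classify small trees by a matrix-valued invariant that each individual change must preserve.

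### 1.3. Related work and open questions

Butler et al. [2] showed that almost every tree is cospectral with a non-tree, by replacing a pendant tree. Combined with the counts in [12], such a replacement already gives disconnected mates for small $\lambda$. To reach $\frac14\ln n$ we use a tree attached to the rest of the graph at three vertices.

The small graphs in our constructions have a history. The seven-vertex pair in Example 2.2 is classical; see [3]. The tree in Example 2.4 is due to Harary and Palmer [9], and Godsil and McKay [7] used it as a pendant tree. Fuhlbrück, Köbler, Verbitsky and Zhukovskii [6] survey rooted trees with equal walk counts, the phenomenon behind Example 2.3, and give small examples. Our contribution is to identify the last configurations that survive in the giant and to prove that no other switching outlasts them.

The nonexistence statements only concern switchings of size at most $n/\lambda$. We do not prove that the giant is determined by its spectrum when $\mu_1\to0$ and $\lambda\le n/2$, a statement that would include Haemers' conjecture. We also do not know whether Theorem 1.5 holds without the size restriction.

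### 1.4. Outline

Section 2 introduces the invariant and the constructions. Theorem 1.1 and Proposition 1.2 are proved in Section 3, Theorem 1.5 in Section 4, and Theorem 1.4 in Section 5.

## 2. Gadgets and three switchings

As in [12], the *neighborhood graph* $G_X$ of a vertex set $X$ consists of $X$, its neighbors, and all edges that meet $X$.

A *gadget* is a connected graph $\Gamma$ whose vertices are divided into a nonempty *interior* $X$ and a nonempty independent *boundary* $Y$. Its *size* is $|\Gamma|=|X|$, and its *pieces* are the components of $\Gamma[X]$. A *copy* of $\Gamma$ in $G$ is a neighborhood graph $G_{X'}$ isomorphic to $\Gamma$ with $X'$ corresponding to $X$. Thus only the boundary vertices of a copy can have further edges in $G$.

Let $A$ be the adjacency matrix of the interior and $B$ the $X\times Y$ adjacency block. Define
$$
M_\Gamma(x)=B^T(xI-A)^{-1}B,\qquad w_\Gamma(x)=B^T(xI-A)^{-1}\mathbf 1 .
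$$
The coefficient of $x^{-j}$ in $M_\Gamma(x)_{yz}$ counts the walks of length $j+1$ from $y$ to $z$ whose inner vertices lie in $X$.

Gadgets $\Gamma,\Gamma'$ with the same boundary are *equivalent* if $M_\Gamma=M_{\Gamma'}$, and *regularly equivalent* if also $w_\Gamma=w_{\Gamma'}$. Their sizes may differ. We write $\Gamma\cong\Gamma'$ if some isomorphism between them fixes every boundary vertex.

The following is a version with several roots of the fact from [4] used in [12].

**Lemma 2.1.** *Let $G,H$ be graphs on $V$ that agree on $V\setminus X$. Let $A,A'$ be their $X\times X$ adjacency blocks and $B,B'$ their $X\times(V\setminus X)$ blocks. A switching from $G$ to $H$ that fixes $V\setminus X$ exists if and only if $A,A'$ are cospectral and*
$$
B^T(xI-A)^{-1}B=B'^T(xI-A')^{-1}B'.
$$
*A regular one exists if and only if this holds after appending the column $\mathbf 1$ to both $B$ and $B'$.*

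*Proof.* Such a switching is an orthogonal matrix $Q$ on $\mathbb R^X$ with $Q^TAQ=A'$ and $Q^TB=B'$. Necessity follows by substitution.

Conversely, take residues at an eigenvalue $\theta$. The projections of the columns of $B$ and of $B'$ onto the respective $\theta$-eigenspaces have the same Gram matrix. These eigenspaces have equal dimension, so an isometry between them matches the projections. The direct sum of these isometries is $Q^T$. The extra column expresses the condition $Q^T\mathbf 1=\mathbf 1$. ∎

Pruning to the 2-core preserves the cycle rank, which is the number of edges minus the number of vertices plus the number of components. Cospectral graphs have equally many vertices and edges. Hence:

$$
\text{a disconnected mate of a connected graph has a different 2-core.}\tag{2.1}
$$

**Example 2.2 (Closing a hexagon).** Let $T_1$ have independent interior $\{a_0,a_1,a_2,a_3\}$ and boundary $\{y_1,y_2,y_3\}$, with $y_i$ adjacent to $a_0$ and $a_i$. Apply the regular switching $Q=\frac12\mathbf 1\mathbf 1^T-I$ to the interior of a copy. It joins each $y_i$ to the other two interior vertices instead. This isolates $a_0$ and creates a hexagon.

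**Example 2.3 (Trading eigenvalues).** For $k\ge2$, define two gadgets with a single boundary vertex.

- In $S_k$, the boundary vertex is joined to one leaf in each of $k$ stars $K_{1,k}$.
- In $S_k'$, it is joined to $k-1$ single vertices and to the center of one $K_{1,k}$.

They are equivalent, since
$$
M_{S_k}=k\,\frac{x^2-k+1}{x(x^2-k)}=\frac{k-1}{x}+\frac{x}{x^2-k}=M_{S'_k}.
$$
The characteristic polynomial of the interior of $S_k$ is that of $S_k'$ multiplied by
$$
x^{(k-1)(k-2)}(x^2-k)^{k-1}.\tag{2.2}
$$

Put $T_2=S_2$. This is a seven-vertex path whose midpoint is the boundary. Suppose a connected graph on more than seven vertices has a copy of $S_2$ at $u$ and a copy of $S_2'$ at $v$, with $\deg u\ne\deg v$.

These copies are disjoint. Each interior vertex of the first has degree two or is a leaf next to a vertex of degree two, and no vertex of the second is of this kind. It follows that $u$, which is adjacent to the first interior, is not in the second interior either.

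By Lemma 2.1, exchanging the two gadgets is a switching of size at most $10$. The result is connected. It is not isomorphic to the original graph: if we list, for each leaf, the degree of its neighbor, then exactly one entry changes, from $\deg v$ to $\deg u$.

**Example 2.4 (Reversing a link).** Take three paths on three vertices, with centers $c_i$ and chosen endpoints $\ell_i$. Add boundary vertices $u,v$ in two ways:
$$
T_3:\quad u\sim c_1,\ell_2,\quad v\sim c_2,\ell_3;\qquad\qquad T_3':\quad u\sim \ell_1,c_2,\quad v\sim \ell_2,c_3 .
$$
In both gadgets each boundary vertex meets one path at its center and another at an endpoint. So $w$ and the diagonal of $M$ agree. The off-diagonal entries agree because $(xI-A)^{-1}$ is symmetric. The interiors are identical, so by Lemma 2.1 replacing $T_3$ with $T_3'$ is a regular switching of size at most $9$. It preserves connectedness.

If $\deg u\ne\deg v$, the result is not isomorphic to the original graph. To see this, list the degree of the third neighbor of each vertex of degree three that carries exactly two leaves. Exactly one entry changes, from $\deg u$ to $\deg v$.

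## 3. Gadgets in the giant — Proofs of Theorem 1.1 and Proposition 1.2

Let $\Gamma$ be a gadget that is a tree, with size $k$ and $b$ boundary vertices. Let $\operatorname{aut}(\Gamma)$ count its automorphisms that preserve the interior, and put
$$
\mu(\Gamma)=n\lambda^{k+b-1}e^{-k\lambda}/\operatorname{aut}(\Gamma).
$$
Then $\mu(T_j)=\mu_j$ for $j=1,2,3$. The next lemma extends the count of pendant trees in [12].

**Lemma 3.1.** *Fix such a gadget $\Gamma$, assume $\lambda=O(\ln n)$, and let $N$ count the copies of $\Gamma$ in $C_{\rm giant}$.*

1. *We have $\mathbb EN\le(1+o(1))\mu(\Gamma)$.*
2. *Suppose $\mu(\Gamma)\to\infty$, and prescribe a parity for the degree in $C_{\rm giant}$ of each boundary vertex. Then whp there is a copy with these parities. If $\lambda$ is fixed, whp there are at least $cn$ of them, for some $c>0$.*
3. *If $\mu(\Gamma)\to\mu\in(0,\infty)$, then $N$ converges in distribution to $\operatorname{Poisson}(\mu)$, and whp no copy has two boundary vertices of equal degree.*

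*Proof.* Call an injection $V(\Gamma)\to[n]$ *present* if the edges of $G(n,p)$ meeting the image of the interior are exactly the images of the edges of $\Gamma$. For fixed $r$, any $r$ injections with disjoint images are all present with probability
$$
(1+o(1))\bigl(p^{k+b-1}e^{-k\lambda}\bigr)^r.\tag{3.1}
$$
The case $r=1$ gives (1).

Next consider a fixed number, at least two, of distinct copies with connected union. This union has bounded order, and at least $k+1$ of its vertices have no further edges. The expected number of such clusters is therefore
$$
O\bigl(n\lambda^{O(1)}e^{-(k+1)\lambda}\bigr)=O\bigl(\mu(\Gamma)\lambda^{O(1)}e^{-\lambda}\bigr).\tag{3.2}
$$

Pass to a subsequence on which $\lambda$ converges in $(1,\infty]$, and condition on the event in (3.1). Outside the $r$ images we have a $G(n-O(1),p)$ graph. Whp it has a component $L$ of order $(\theta+o(1))n$, and all its other components have order $O(\ln n)$; see [10]. Here $\theta>0$, with $\theta=1$ if $\lambda\to\infty$.

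The boundary vertices choose their neighbors in this graph independently. Whp no two of them are adjacent or meet the same small component. So, up to probability $o(1)$, a copy lies in $C_{\rm giant}$ exactly when one of its boundary vertices has a neighbor in $L$. It follows that all $r$ copies lie in $C_{\rm giant}$ and have the prescribed parities with conditional probability $q^r+o(1)$, for a constant $q>0$. If $\lambda\to\infty$ and parities are ignored, this probability is $1-o(1)$.

Let $W$ count the present injections that lie in $C_{\rm giant}$ and have the prescribed parities. Then
$$
\mathbb EW=(q+o(1))\operatorname{aut}(\Gamma)\mu(\Gamma),\qquad \mathbb EW^2=(1+o(1))(\mathbb EW)^2+O(\mu(\Gamma)).
$$
Chebyshev's inequality gives (2).

In (3) we necessarily have $\lambda\to\infty$, so (3.2) tends to zero. Splitting each $r$-tuple of distinct copies into connected clusters shows that the $r$th factorial moment of $N$ tends to $\mu^r$. This gives the Poisson limit. Given that a copy is present, two of its boundary vertices have equal degree with probability $O(\lambda^{-1/2})$. Markov's inequality gives the last claim. ∎

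*Proof of Theorem 1.1.* The hypothesis implies $\mu_1\to\infty$. By Lemma 3.1, whp the giant has a copy of $T_1$. Apply Example 2.2 and (2.1). ∎

*Proof of Proposition 1.2.* (1) After adding isolated vertices, assume $F$ has $d\ge3$ vertices. Let $D$ be the bipartite graph on two copies of $\mathbb F_2^d\setminus\{0\}$ in which $a$ and $b$ are adjacent when $a\cdot b=1$. Send each vertex $i$ on one side of $F$ to the basis vector $e_i$, and each vertex $j$ on the other side to $e_j+\sum_{i\sim j}e_i$. This embeds $F$ as an induced subgraph of $D$.

The biadjacency matrix $U$ of $D$ satisfies $UU^T=2^{d-2}(I+\mathbf 1\mathbf 1^T)$. Hence $D$ has characteristic polynomial
$$
\phi_D=(x^2-k_1)(x^2-k_2)^{2^d-2},\qquad k_1=4^{d-1},\quad k_2=2^{d-2}.
$$

Form a gadget $S$ by identifying the boundary vertices of $k_2-1$ copies of $S_{k_1}$ and $(k_1-1)(2^d-2)$ copies of $S_{k_2}$. Form $S'$ in the same way from $S'_{k_1}$ and $S'_{k_2}$. Then $M_S=M_{S'}$. By (2.2), the characteristic polynomials of their interiors have ratio $x^s\phi_D^{\,r}$, where $r=(k_1-1)(k_2-1)$ and $s\ge0$. By Lemma 2.1, the spectrum is unchanged if we replace $S$ by $S'$ and add $r$ copies of $D$ and $s$ isolated vertices.

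It remains to find many disjoint copies of $S$. Make its boundary vertex interior and join that vertex to a new boundary vertex. By Lemma 3.1, whp the giant has at least $cn$ copies of the resulting gadget. Their interiors have the same bounded size and are each cut off by a single edge, so they are pairwise disjoint. Perform the replacement in each of them.

(2) Let $F$ contain a cycle of odd length $\ell$. A graph $H$ has at most $\operatorname{tr}A_H^\ell$ disjoint copies of $F$. If $H$ is cospectral with $C_{\rm giant}$, this trace is at most $\operatorname{tr}A_{G(n,p)}^\ell$. The latter has bounded expectation, because a closed walk of odd length uses at least as many distinct edges as vertices. ∎

## 4. A switching acts on a forest — Proof of Theorem 1.5

A nonempty vertex set $X$ is a *fort* [5] if no vertex outside $X$ has exactly one neighbor in $X$. We call a fort *connected* if $G_X$ is connected. For any fort $X$, the part of $X$ in each component of $G_X$ is a connected fort. The first step of the next proof is an observation from [12].

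**Lemma 4.1.** *Let $G$ be connected, and let $H\not\cong G$ arise by a switching of size at most $m<|V(G)|$. After relabeling $H$, there is a fort $X$ of $G$ with $|X|\le m$ such that $G$ and $H$ agree outside $X$ and*
$$
G_X=\Gamma_1\sqcup\dots\sqcup\Gamma_r,\qquad H_X=\Gamma'_1\sqcup\dots\sqcup\Gamma'_r\sqcup Z .
$$
*Here $Z$ is a union of components of $H$ contained in $X$, and $\Gamma_i,\Gamma_i'$ are equivalent gadgets. They are regularly equivalent if the switching is regular. If $H$ is connected and all $\Gamma_i$ are trees, then $Z$ is empty and all $\Gamma_i'$ are trees.*

*Proof.* Among the switchings from $G$ to a graph isomorphic to $H$, choose one whose set $X$ of non-fixed vertices is smallest. In the regular case, choose among regular switchings.

Suppose a vertex outside $X$ has a unique neighbor $a\in X$. The identity $Q^TB=B'$ shows that $Q^Te_a$ is a zero-one vector of norm one, say $e_{a'}$. Composing with the transposition of $a$ and $a'$ gives a switching that also fixes $a$, a contradiction. Hence $X$ is a fort. Each component of $G_X$ has a boundary vertex because $G$ is connected and $X\neq V(G)$.

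By Lemma 2.1, the numbers of walks through $X$ between vertices outside $X$ agree in $G$ and $H$. So $G_X$ and $H_X$ have the same boundary vertices, and their components partition these vertices in the same way. This gives the decomposition. Restricting the identities of Lemma 2.1 to each part gives the equivalences.

If $H$ is connected, then $Z$ is empty. The graphs $G_X$ and $H_X$ then have equally many vertices, edges and components. If one is a forest, so is the other. ∎

**Lemma 4.2.** *Suppose $\lambda\to\infty$. Whp the following hold for all connected forts $X$ of $G=G(n,p)$ with $|X|\le n/\lambda$.*

1. *The graph $G_X$ is a tree.*
2. *If $\lambda\ge(\ln n)/K-O(1)$ for a fixed integer $K\ge1$, then $|X|\le K$.*

*If $\lambda\ge5\ln n$, whp there are no such forts.*

*Proof.* Let $|X|=k$. Take a spanning tree of $G_X$, and add one further edge if $G_X$ has a cycle. Delete the leaves that lie outside $X$. The $j$ remaining vertices outside $X$ are independent and have degree at least two. So $2j\le k+j$, and the resulting graph has $v=k+j\le2k$ vertices.

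There are at most $\binom nv2^vv^{v-2}\le(2en)^v/v^2$ ways to choose a tree on $v$ vertices together with the subset $X$. There are at most $v^2$ choices for the further edge.

Independently of these edges and of each other, each of the other $n-v$ vertices has exactly one neighbor in $X$ with probability $kp(1-p)^{k-1}$. This is at least $kp/e$, since $k\le1/p$. For large $n$, the probability that none of them does is therefore at most
$$
\exp\bigl(-(n-2k)kp/e\bigr)\le e^{-k(\lambda-2)/e}\le e^{-k\lambda/3}.\tag{4.1}
$$

The expected number of connected forts of size $k$ for which $G_X$ has a cycle is thus at most
$$
(k+1)(2e\lambda)^{2k}e^{-k\lambda/3}\le e^{-k\lambda/4}.
$$
Summing over $k\ge1$ proves (1).

For trees the same bound holds with an extra factor $n$. This proves the final claim, and it excludes $k>5K$ in (2). It remains to treat $K<k\le5K$ when $\lambda<5\ln n$. In that range the bound (4.1) can be replaced by $(1+o(1))e^{-k\lambda}$. The expected number is then at most $n\lambda^{O(1)}e^{-k\lambda}=o(1)$. ∎

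We will twice use an elementary fact about trees.

> $(\star)$ In a rooted tree, the union of the paths from the root to some labeled vertices is determined, up to label-preserving isomorphism, by the depths and mutual distances of those vertices.

Indeed, these numbers give the length of the common part of any two of the paths.

*Proof of Theorem 1.5.* By (2.1), it suffices to treat connected $H\not\cong C_{\rm giant}$. Whp the giant has more than $n/\lambda$ vertices, and each of its forts is a fort of $G(n,p)$. By Lemmas 4.1 and 4.2, $H$ arises by replacing trees $\Gamma_i$ with equivalent trees $\Gamma_i'$.

The matrix $M_{\Gamma_i}$ gives the length of a shortest walk through the interior between any two boundary vertices. Hence it gives all distances between boundary vertices in $\Gamma_i$. Root both trees at the same boundary vertex. By $(\star)$, the subtrees spanned by the boundary are isomorphic, with the boundary fixed. All other vertices of the gadgets can be removed from $C_{\rm giant}$ and from $H$ by repeatedly deleting leaves. The graphs that remain are isomorphic, and therefore so are their 2-cores. ∎

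## 5. Small gadgets are rigid — Proof of Theorem 1.4

Call a gadget a *reduced tree* if it is a tree whose boundary vertices all have degree at least two. The trees supplied by Lemmas 4.1 and 4.2 are reduced, since $X$ is a fort and $M$ determines the boundary degrees.

For a connected graph $C$, let $\rho_C$ be its spectral radius and $\psi_C$ its positive unit eigenvector. Put $\sigma_C=\mathbf 1^T\psi_C$ and $R_C=(xI-A_C)^{-1}$. Then $\rho_C$ is the largest pole of every entry of $R_C$ and of $R_C\mathbf 1$, and
$$
\operatorname*{Res}_{x=\rho_C}R_C(a,b)=\psi_C(a)\psi_C(b),\qquad \operatorname*{Res}_{x=\rho_C}(R_C\mathbf 1)(a)=\psi_C(a)\sigma_C.\tag{5.1}
$$
In particular, the largest pole of $M_\Gamma$ is the spectral radius of the interior of $\Gamma$. We write $P_k$ for the path on $k$ vertices.

### 5.1. Gadgets of size at most four

**Lemma 5.1.** *Let $\Gamma$ be a reduced tree. Suppose that $|\Gamma|\le3$, or that $|\Gamma|=4$ and $\Gamma$ has three boundary vertices but is not $T_1$. Then every gadget $\Gamma'$ equivalent to $\Gamma$ satisfies $\Gamma'\cong\Gamma$.*

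*Proof.* In the case of size four, all six edges meet the boundary. So $\Gamma$ is the subdivision of a four-vertex tree, which must be a path. Altogether, $\Gamma$ is one of the following:

- a star whose center is the boundary;
- a path alternating between interior and boundary, with at most three boundary vertices;
- one boundary vertex joined to pieces $P_1$ and $P_2$.

In the first two cases the only pole of $M_\Gamma$ is zero, so the interior of $\Gamma'$ has no edges. Then $M=B^TB/x$ gives the sizes and pairwise intersection sizes of the neighborhoods of the boundary vertices. These sets cover the interior. There are at most three of them, and if there are three, then two are disjoint. This determines $\Gamma'$.

In the last case $M_\Gamma=1/x+x/(x^2-1)=2x^{-1}+x^{-3}+\cdots$. The largest pole is $1$, so each piece of $\Gamma'$ is $P_1$ or $P_2$. The first three coefficients show that the boundary vertex has two nonadjacent neighbors, exactly one of which lies in a $P_2$. ∎

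### 5.2. The pieces at one boundary vertex

**Lemma 5.2.** *Let $C$ be a tree on at most seven vertices.*

1. *Among such trees, $C$ is determined by $(\rho_C,\sigma_C)$. The three trees on five vertices have distinct spectral radii.*
2. *If $\psi_C(a)=\psi_C(b)$, then either an automorphism maps $a$ to $b$, or $C$ has seven vertices and $\deg a\ne\deg b$.*

*Proof.* There are 25 such trees. The path $P_k$ has spectral radius $2\cos\frac\pi{k+1}$ and eigenvector $(\sin\frac{j\pi}{k+1})_j$. The star $K_{1,k}$ has spectral radius $\sqrt k$ and eigenvector $(\sqrt k,1,\dots,1)$. Both satisfy (2).

The other 14 trees are listed below. A *spider* has one vertex of degree at least three and is described by its leg lengths. The *double star* $D(i,j)$ has adjacent centers carrying $i$ and $j$ leaves. The last column gives one eigenvector entry for each orbit of vertices, scaled to maximum $1$ and rounded. Semicolons separate the branches at a vertex with entry $1$.

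| Tree | $\rho$ | Eigenvector entries |
|---|---|---|
| spider $(2,1,1)$ | 1.848 | 1; .765, .414; .541 |
| spider $(3,1,1)$ | 1.902 | 1; .851, .618, .325; .526 |
| spider $(2,2,1)$ | 1.932 | 1; .707, .366; .518 |
| spider $(4,1,1)$ | 1.932 | 1; .897, .732, **.518**, .268; **.518** |
| spider $(3,2,1)$ | 1.970 | 1; .778, .532, .270; .684, .347; .508 |
| spider $(2,2,2)$ | 2 | 1; .667, .333 |
| $D(2,2)$ | 2 | 1; .5 |
| $D(2,2)$, central edge subdivided | 2 | **1**; **1**; .5 |
| $D(2,2)$, one pendant edge subdivided | 2.053 | 1; .927, .452; .639, .311; .487 |
| spider $(2,1,1,1)$ | 2.074 | 1; .628, .303; .482 |
| spider $(3,1,1,1)$ | 2.101 | 1; .673, .414, .197; .476 |
| spider $(2,2,1,1)$ | 2.136 | 1; .600, .281; .468 |
| $D(2,3)$ | 2.175 | 1; .796, .366; .460 |
| spider $(2,1,1,1,1)$ | 2.288 | 1; .540, .236; .437 |

The only repetitions within a row are in bold. Both occur in trees on seven vertices, at vertices of degrees $2,1$ and $3,2$ respectively. This proves (2).

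The spectral radius repeats only in the following four groups, and $\sigma^2$ separates the members of each group.

| Trees | $\sigma^2$ |
|---|---|
| $K_{1,3}$; $P_5$ | 3.73; 4.64 |
| spider $(2,1,1)$; $P_7$ | 4.54; 6.32 |
| spider $(2,2,1)$; spider $(4,1,1)$ | 5.29; 6.16 |
| $K_{1,4}$; $D(2,2)$; spider $(2,2,2)$; $D(2,2)$ with central edge subdivided | 4.5; 5.33; 6; 6.25 |

This proves (1). ∎

For a boundary vertex $y$ of a reduced tree $\Gamma$, let $F_y(\Gamma)$ be the forest of pieces adjacent to $y$, each rooted at its neighbor of $y$. Then
$$
(M_\Gamma)_{yy}=\sum_{(C,a)\in F_y(\Gamma)}R_C(a,a),\qquad (w_\Gamma)_y=\sum_{(C,a)\in F_y(\Gamma)}(R_C\mathbf 1)(a).\tag{5.2}
$$

**Lemma 5.3.** *Let $\Gamma,\Gamma'$ be equivalent reduced trees, and put $F=F_y(\Gamma)$ and $F'=F_y(\Gamma')$.*

1. *If $F,F'$ have at most six vertices each, then they are isomorphic as rooted forests, or they are the interiors of $S_2$ and $S_2'$ in some order.*
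2. *If $F,F'$ have at most eight vertices each and $\Gamma,\Gamma'$ are regularly equivalent, then $F,F'$ are isomorphic as rooted forests.*

*Proof.* The two forests have the same number of components, which is at least two. So each component has at most five vertices in (1), and at most seven in (2).

Suppose $F\not\cong F'$, and cancel isomorphic rooted components until none is common to both sides. By (5.1) and (5.2), the remainders have the same spectral radius $\rho$. Call their components of spectral radius $\rho$ *top trees*. Taking residues, and summing over the top trees of each side, gives
$$
\sum\psi_C(a)^2=\sum\psi_{C'}(a')^2.\tag{5.3}
$$
In case (2) we also have
$$
\sum\psi_C(a)\sigma_C=\sum\psi_{C'}(a')\sigma_{C'}.\tag{5.4}
$$
The trees $P_1$ and $P_2$ can each be rooted in only one way, so $\rho>1$. Each side therefore has at most two top trees. There are four cases.

*Case $\rho=\sqrt2$.* The top trees are copies of $P_3$, where $\psi^2$ equals $\frac14$ at an endpoint and $\frac12$ at the center. By (5.3), one side has two copies rooted at endpoints and the other has one copy rooted at its center. This violates (5.4), so we are in case (1). The first forest then has no further vertices and is the interior of $S_2$. The second has exactly one further component, which contributes $1/x$ to (5.2) by Example 2.3. That component is $P_1$, so the second forest is the interior of $S_2'$.

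*Case $\rho=(1+\sqrt5)/2$.* The top trees are copies of $P_4$, rooted at endpoints on one side and at inner vertices on the other. The two values of $\psi^2$ have the irrational ratio $\rho^2$. This contradicts (5.3).

*Case $\rho=\sqrt3$.* The values of $\psi^2$ are $\frac12,\frac16$ on $K_{1,3}$ and $\frac1{12},\frac14,\frac13$ on $P_5$. They are distinct, so some side has two top trees. These must be two copies of $K_{1,3}$, and we are in case (2). The only solution of (5.3) has both rooted at leaves, against one $P_5$ rooted at its center. Then (5.4) gives $2\sigma_{K_{1,3}}^2=\sigma_{P_5}^2$, which is false.

*Case $\rho>\sqrt3$.* Top trees have at least five vertices, so there is exactly one on each side, say $(C,a)$ and $(C',a')$. In (1) both have five vertices. In (2), equations (5.3) and (5.4) give $\sigma_C=\sigma_{C'}$. Either way $C\cong C'$ by Lemma 5.2(1).

The rooted trees are not isomorphic. So (5.3) and Lemma 5.2(2) show that $C$ has seven vertices and $\deg a\ne\deg a'$. But then the only other component of each forest is $P_1$, and (5.2) gives $R_C(a,a)=R_{C'}(a',a')$. Comparing coefficients of $x^{-3}$ gives $\deg a=\deg a'$, a contradiction. ∎

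### 5.3. Assembling the pieces

**Lemma 5.4.** *Let $\Gamma\not\cong\Gamma'$ be equivalent reduced trees with $|\Gamma|\le9$. Suppose that $F_y(\Gamma)\cong F_y(\Gamma')$ for every boundary vertex $y$. Then $\Gamma$ is $T_3$.*

*Proof.* Call a piece a *link* if it is adjacent to at least two boundary vertices. Distinct boundary vertices $y,z$ share at most one piece, and they share one exactly when $M_{yz}\neq0$. Since the gadgets are trees, boundary vertices that pairwise share a piece all share the same piece. Hence $M$ determines the sets of boundary vertices of the links.

So each link $C$ of $\Gamma$ corresponds to a link $C'$ of $\Gamma'$ with the same boundary vertices. Write $a_y\in C$ and $a_y'\in C'$ for the neighbors of such a vertex $y$. For $y\ne z$ we have $R_C(a_y,a_z)=R_{C'}(a_y',a_z')$. The order of vanishing at infinity and (5.1) give
$$
d(a_y,a_z)=d(a'_y,a'_z),\qquad\rho_C=\rho_{C'},\qquad\psi_C(a_y)\psi_C(a_z)=\psi_{C'}(a_y')\psi_{C'}(a_z').\tag{5.5}
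$$
Say that $C$ is *mismatched at $y$* if $(C,a_y)\not\cong(C',a'_y)$.

Suppose first that no link is mismatched. Root $C$ and $C'$ at their centers, subdividing the central edge if there is one. For each $y$, some isomorphism $C\to C'$ sends $a_y$ to $a'_y$, so these vertices have equal depth. By (5.5) and $(\star)$, the maps between the root paths combine into one isomorphism between their unions.

This isomorphism sends each vertex to a vertex with an isomorphic subtree of descendants. We can therefore match the remaining branches at each vertex. This gives a single isomorphism $C\to C'$ sending every $a_y$ to $a'_y$. After cancelling the links from $F_y(\Gamma)\cong F_y(\Gamma')$, the other pieces at each $y$ can be matched too. Thus $\Gamma\cong\Gamma'$, contrary to assumption.

Hence some link $C$ is mismatched at some $y$. As $\rho_C=\rho_{C'}$, both $C$ and $C'$ have at least three vertices. Since $F_y(\Gamma)\cong F_y(\Gamma')$, the gadget $\Gamma$ has another piece $D_y$ at $y$, isomorphic to $(C',a_y')$ as a rooted tree.

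Let $z\ne y$ be a second boundary vertex of $C$. It has a piece other than $C$ and $D_y$, so $|C|\le9-3-1=5$. If $C$ were not mismatched at $z$, then we would have $C\cong C'$, and (5.5) would give $\psi_C(a_y)=\psi_{C'}(a'_y)$. By Lemma 5.2(2), this contradicts the mismatch at $y$. So $C$ is also mismatched at $z$, and $\Gamma$ has a piece $D_z\ne C$ at $z$ isomorphic to $(C',a'_z)$.

The pieces $C,D_y,D_z$ are distinct and have at least three vertices each. So they are copies of $P_3$ and fill the interior. There is no third boundary vertex, as it would close a cycle.

At both $y$ and $z$, passing from $C$ to $C'$ exchanges an endpoint with a center. By the last identity in (5.5), one of $a_y,a_z$ is an endpoint and the other is the center. The pieces $D_y$ and $D_z$ are rooted at the opposite kinds of vertex. This describes $T_3$. ∎

**Corollary 5.5.** *Let $\Gamma\not\cong\Gamma'$ be equivalent reduced trees with $|\Gamma'|\le|\Gamma|$.*

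1. *If $|\Gamma|\le6$, then $\Gamma$ is $T_2$.*
2. *Suppose they are regularly equivalent and $|\Gamma|\le9$, with at least two boundary vertices if $|\Gamma|=9$. Then $\Gamma$ is $T_3$.*

*Proof.* (1) By Lemma 5.4, the forests differ at some $y$. By Lemma 5.3(1), one of them is the interior of $S_2$, and so it fills the interior of its gadget. Hence $y$ is the only boundary vertex, and the gadgets are $S_2$ and $S_2'$. The larger one is $S_2=T_2$.

(2) If there are at least two boundary vertices, every $F_y$ omits a piece. So in all cases the forests of both gadgets have at most eight vertices. Apply Lemma 5.3(2) and then Lemma 5.4. ∎

### 5.4. Proof of Theorem 1.4

Fix $j\in\{1,2,3\}$. By passing to subsequences, we may assume that $\mu_j$ converges in $[0,\infty]$.

*Lower bound.* There is nothing to prove if $\mu_j\to0$. Otherwise $\lambda=O(\ln n)$, and by Lemma 3.1 the giant contains $T_j$ with probability $1-e^{-\mu_j}+o(1)$.

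For $j=1$, Example 2.2 and (2.1) give a mate with all the stated properties.

For $j=2$, we have $\mu(S_2')=\frac12n^{1/3}(2\mu_2)^{2/3}\to\infty$. So whp there are copies of $S_2'$ with boundary degrees of both parities. One of them has a boundary degree different from that of the copy of $T_2$, and Example 2.3 applies.

For $j=3$, Lemma 3.1(2) or (3) lets us take a copy of $T_3$ whose boundary vertices have different degrees. Then Example 2.4 applies.

All three switchings have size at most $10\le m$.

*Upper bound.* We may assume that $\mu_j$ is bounded. Let $K=|T_j|$, which is $4$, $6$ or $9$. Then $\lambda\ge(\ln n)/K-O(1)$. If $\lambda\ge5\ln n$, then Lemmas 4.1 and 4.2 show that whp no switching of size at most $m$ gives a mate. So assume $\lambda<5\ln n$.

By Lemma 4.2, whp every connected fort of size at most $m$ in the giant is the interior of a reduced tree of size at most $K$. A tree gadget of size $K$ with fewer boundary vertices than $T_j$ has $\mu(\Gamma)=O(\mu_j/\lambda)=o(1)$. There are finitely many such gadgets, so whp none occurs.

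We claim that, on these events, a mate $H$ of the kind in part $(j)$ forces a copy of $T_j$. Take the decomposition of Lemma 4.1.

Let $j=1$, and suppose that no $\Gamma_i$ is $T_1$. Lemma 5.1 gives $\Gamma_i'\cong\Gamma_i$ for every $i$. Counting vertices shows that $Z$ is empty. Thus $H\cong C_{\rm giant}$, a contradiction.

Let $j\in\{2,3\}$. Since $H$ is connected, all $\Gamma_i'$ are reduced trees and $\sum_i|\Gamma_i'|=\sum_i|\Gamma_i|$. Since $H\not\cong C_{\rm giant}$, some pair is non-isomorphic. Among the non-isomorphic pairs, at least one satisfies $|\Gamma_i'|\le|\Gamma_i|$. By Corollary 5.5, this $\Gamma_i$ is $T_j$.

This proves the claim. By Lemma 3.1(1) and (3), the giant contains $T_j$ with probability $1-e^{-\mu_j}+o(1)$, which completes the proof. ∎
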